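# Representing well-structured sparse semidefinite matrices via nested projections

Claude

*Autonomous unpublished manuscript*

**Abstract** Lu, Nemirovski and Monteiro showed that a well-structured sparse symmetric matrix is positive semidefinite exactly when an explicit system of smaller linear matrix inequalities is solvable. We give a short proof of this theorem, including its bounds on the auxiliary variables. A solution is written down from differences of nested orthogonal projectors. The proof uses no elimination, Schur complements, induction or limits, and it treats singular and nonsingular matrices alike. The same idea gives the rank-additive decomposition along any tree decomposition of the sparsity graph. Under those authors' assumptions, and citing the Mirror-Prox convergence theorem as they do, we also recover their $O(\epsilon^{-1})$ complexity bound.

**Keywords** Semidefinite programming · Sparse matrix · Chordal decomposition · Orthogonal projection

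**Mathematics Subject Classification** 90C22 · 15B48 · 90C25

## 1 Introduction

Consider a constraint $A\succeq0$ on a symmetric $n\times n$ matrix whose $i$th row is known to vanish to the right of position $i+v_i$. The main result of Lu, Nemirovski and Monteiro [10, Theorems 1 and 2] replaces this constraint by explicit linear matrix inequalities (LMIs) on overlapping index sets $J_1,\dots,J_m$. A first-order method then needs eigenvalue decompositions only of matrices of sizes $|J_k|$. The substance of the result is that a positive semidefinite $A$ with this pattern splits as

$$A=B^1+\dots+B^m,\qquad B^k\succeq0,\quad B^k\text{ zero outside }J_k\times J_k. \tag{1}$$

In [10], (1) is proved by induction, with a regularized Schur complement and a convergent subsequence at each stage. A second recursion then produces the LMIs.

Decomposition (1) is a case of the theorem on chordal patterns due to Griewank and Toint [4] and Agler et al. [1], which is dual to the completion theorem of Grone et al. [5]. For its conversion into LMIs, see also [8,9]. The simplest proofs known to us are those of Kakimura [6] and of Vandenberghe and Andersen [12, Sect. 9.2]; both are discussed in [13, Sect. 2.2.2]. They rest on symmetric Gaussian elimination. Written out in full, such a proof checks that an elimination step preserves positive semidefiniteness, that zero pivots can be handled, and that no fill-in occurs. It then iterates and assigns the resulting columns to the sets $J_k$.

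Our aim is to dispense with all of these steps. We take an arbitrary factorization $A=V^TV$, with no sparsity or triangularity required of $V$, and put

$$B^k=V^T(P_{k-1}-P_k)V,$$

where $P_k$ projects onto the span of a final segment of the columns of $V$. These matrices are positive semidefinite and their sum telescopes. Only their supports need checking, and this takes one observation: a column of $V$ with index outside $J_k$ is either fixed by both projectors or annihilated by both.

Differences of nested projectors are a classical device. They are the "innovations" used to prove that a stationary sequence with finitely many nonzero autocovariances is a moving average [2, Sect. 3.2]. Kela et al. [7] similarly use successive conditional expectations to split a covariance matrix into terms with prescribed supports, when independent latent variables are given. Also, for $A\succ0$ our summands coincide with those produced by elimination. What we contribute is the proof, which we have not seen given for these theorems; the theorems themselves are known.

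Section 2 fixes notation. Subsection 3.1 contains the whole proof of the main theorem and uses only elementary linear algebra. Subsections 3.2 and 3.3 treat matrix completion and general chordal patterns. In Sect. 4 we deduce the complexity bound [10, Theorem 3].

## 2 Well-structured sparsity patterns

**Sparsity structures and index sets.** As in [10], let $v_1,\dots,v_n$ be nonnegative integers with $i+v_i\le n$.

1. For $i\le j$, the cells $(i,j)$ and $(j,i)$ are *occupied* if $j\le i+v_i$. The symmetric matrices vanishing at all other cells form the space $\mathbf S^{(v)}$.
2. The distinct values of $i+v_i$ are $i_1<\dots<i_m=n$, and $i_0=0$.
3. For $k=1,\dots,m$,
$$J_k=\{i: i\le i_k\le i+v_i\},\qquad J_k'=\{i\in J_k: i\le i_{k-1}\}.$$

Every cell of $J_k\times J_k$ is occupied. We identify a matrix indexed by a set $J$ with the $n\times n$ matrix obtained by padding it with zeros, and say that it is *supported on* $J$.

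**Borders.** Call $\Gamma_k=(J_k\times J_k)\setminus(J_k'\times J_k')$ the $k$th *border*. For $i\le j$,

$$(i,j)\in\Gamma_k\iff (i,j)\text{ is occupied and } i_{k-1}<j\le i_k. \tag{2}$$

The forward implication is immediate. For the converse, $i+v_i$ and $j+v_j$ are among $i_1,\dots,i_m$ and exceed $i_{k-1}$, so both are at least $i_k$.

Thus the borders partition the occupied cells. Let $\mathcal R_k(M)$ be the matrix equal to $M$ on $\Gamma_k$ and to zero elsewhere. Then

$$\sum_{k=1}^m\mathcal R_k(M)=M\qquad\text{for all }M\in\mathbf S^{(v)}. \tag{3}$$

## 3 Representation results

### 3.1 Positive semidefiniteness in $\mathbf S^{(v)}$

**Proposition 1** *Every positive semidefinite $A\in\mathbf S^{(v)}$ has a decomposition* (1).

*Proof* Write $A=V^TV$, for instance with $V=A^{1/2}$. The columns $a_1,\dots,a_n$ of $V$ satisfy $a_i^Ta_j=A_{ij}$. For $0\le k\le m$, let $P_k$ be the orthogonal projector onto $\operatorname{span}\{a_j:j>i_k\}$. Since $P_{k-1}\succeq P_k$, $P_0V=V$ and $P_m=0$, the matrices

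$$B^k=V^T(P_{k-1}-P_k)V,\qquad k=1,\dots,m, \tag{4}$$

are positive semidefinite and sum to $A$. If $i\notin J_k$, there are two possibilities.

- $i>i_k$. Then $a_i$ belongs to both spans, so $P_{k-1}a_i=P_ka_i=a_i$.
- $i+v_i<i_k$, that is, $i+v_i\le i_{k-1}$. Then $a_i^Ta_j=0$ for all $j>i_{k-1}$, so $P_{k-1}a_i=P_ka_i=0$.

In either case the $i$th column and row of $B^k$ vanish. □

**Illustration: a singular tridiagonal matrix.** Let $v=(1,1,0)$, so that $J_1=\{1,2\}$ and $J_2=\{2,3\}$. Take $a_1=(1,0)^T$, $a_2=(1,1)^T$, $a_3=(0,1)^T$. Then $P_0=I$, $P_1=\operatorname{Diag}\{0,1\}$, $P_2=0$, and (4) gives

$$\begin{bmatrix}1&1&0\\1&2&1\\0&1&1\end{bmatrix}=\begin{bmatrix}1&1&0\\1&1&0\\0&0&0\end{bmatrix}+\begin{bmatrix}0&0&0\\0&1&1\\0&1&1\end{bmatrix}.$$

We turn to the LMIs. Let $\Delta=(\Delta^1,\dots,\Delta^{m-1})$, where $\Delta^k$ is symmetric and supported on $J'_{k+1}$, and put $\Delta^0=0$. Define

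$$\mathcal B_k(A,\Delta)=\Delta^{k-1}+\mathcal R_k\Big(A-\sum_{s=1}^{m-1}\Delta^s\Big),\qquad k=1,\dots,m. \tag{5}$$

This matrix is supported on $J_k$. Remark 1 below confirms that (5) is exactly the system of [10].

**Theorem 1** ([10, Theorems 1 and 2]) *A matrix $A\in\mathbf S^{(v)}$ is positive semidefinite exactly when some $\Delta$ satisfies $\mathcal B_k(A,\Delta)\succeq0$ for $k=1,\dots,m$. Every such $\Delta$ satisfies*

$$\Delta^k\succeq0\quad(1\le k<m),\qquad \sum_{k=1}^{m-1}\operatorname{Tr}(\Delta^k)\le\operatorname{Tr}(A).$$

*Proof* Suppose that all $\mathcal B_k=\mathcal B_k(A,\Delta)$ are positive semidefinite. By (3) they sum to $A$, so $A\succeq0$. The principal submatrix of $\mathcal B_k$ on $J'_k$ is $\Delta^{k-1}$. Hence $\Delta^{k-1}\succeq0$ and $\operatorname{Tr}(\Delta^{k-1})\le\operatorname{Tr}(\mathcal B_k)$, and summing over $k$ gives the trace bound.

Conversely, let $A\succeq0$. Take for $\Delta^{k-1}$ the principal submatrix on $J'_k$ of the matrix $B^k$ in (4). The matrices $B^k-\Delta^{k-1}$ vanish outside the respective borders $\Gamma_k$, and they sum to $A-\sum_s\Delta^s$. The borders are disjoint, so $\mathcal R_k(A-\sum_s\Delta^s)=B^k-\Delta^{k-1}$. Therefore $\mathcal B_k(A,\Delta)=B^k\succeq0$. □

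*Remark 1* Let $(i,j)$ be occupied, with $i\le j$. The indices $k$ for which $i,j\in J_k$ are those with $j\le i_k\le\min[i+v_i,j+v_j]$, and they form a segment $k_-,\dots,k_+$. By (2), the cell lies in $\Gamma_k$ for $k=k_-$ and in $J'_k\times J'_k$ for $k_-<k\le k_+$. So (5) reads

$$[\mathcal B_k(A,\Delta)]_{ij}=\begin{cases}A_{ij}-\sum_{s=k_-}^{k_+-1}\Delta^s_{ij},&k=k_-,\\[2pt] \Delta^{k-1}_{ij},&k_-<k\le k_+.\end{cases}$$

This is formula (10) of [10], used in Theorem 2 there. The recurrence in Theorem 1 there defines the same matrices. Its intermediate matrix $\mathcal C^k$ is the leading $i_k\times i_k$ part of $A-\sum_{s\ge k}\Delta^s$, and its $k$th block equals $\mathcal C^k$ on $\Gamma_k$ and $\Delta^{k-1}$ on $J_k'\times J_k'$.

*Remark 2* If $A=UU^T\succ0$ with $U$ upper triangular, one may take $V=U^T$. Then (4) is the sum of $u_ju_j^T$ over the columns $u_j$ of $U$ with $i_{k-1}<j\le i_k$. This is the agreement with elimination mentioned in Sect. 1. Our proof needs neither the existence of $U$ nor its sparsity.

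### 3.2 Positive semidefinite completion

The dual statement follows by the usual duality argument (cf. [13, Sect. 2.2.3]).

**Corollary 1** ([5], [10, Proposition 4]) *A matrix $Z\in\mathbf S^{(v)}$ agrees on the occupied cells with some positive semidefinite matrix exactly when its principal submatrices on $J_1,\dots,J_m$ are positive semidefinite.*

*Proof* The completable matrices form the image of the positive semidefinite cone under the map that erases unoccupied cells. This convex cone is closed, because the map preserves the trace and positive semidefinite matrices of bounded trace form a compact set. Its dual cone in $\mathbf S^{(v)}$ is $\{A\in\mathbf S^{(v)}:A\succeq0\}$. Hence $Z$ is completable exactly when $\operatorname{Tr}(ZA)\ge0$ for all such $A$. By Proposition 1, this means that $\operatorname{Tr}(ZB)\ge0$ for every $B\succeq0$ supported on a single $J_k$, which is the stated condition. □

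### 3.3 General chordal patterns

The proofs in [6,12] cover all chordal patterns, and [6] also shows that the ranks of the summands can be made to add up. The projection argument gives both, so its brevity is not due to the special patterns of Sect. 2.

**Proposition 2** *Let $J_1,\dots,J_m\subset\{1,\dots,n\}$ be any sets, indexed by the nodes of a tree, such that each $T_i=\{k:i\in J_k\}$ is nonempty and connected. Let $A\succeq0$ satisfy $A_{ij}=0$ whenever $T_i\cap T_j=\emptyset$. Then $A$ has a decomposition* (1) *with $\sum_k\operatorname{rank}B^k=\operatorname{rank}A$.*

*Proof* Choose a root $r$, and let $D_k$ consist of $k$ and its descendants. With $V$ and $a_i$ as before, let $P_k$ be the orthogonal projector onto $\operatorname{span}\{a_j:T_j\subset D_k\}$. It fixes $a_i$ if $T_i\subset D_k$, and it annihilates $a_i$ if $T_i\cap D_k=\emptyset$. In particular, the spans attached to the children of $k$ are mutually orthogonal subspaces of the span attached to $k$. Hence

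$$Q_k=P_k-\sum_{c\text{ child of }k}P_c$$

is an orthogonal projector, and $\sum_kQ_k=P_r$. The matrices $B^k=V^TQ_kV\succeq0$ therefore sum to $A$.

If $i\notin J_k$, the connected set $T_i$ either misses $D_k$ or lies in $D_c$ for one child $c$. In both cases $Q_ka_i=0$, so $B^k$ is supported on $J_k$. Finally, the range of $Q_k$ lies in that of $V$, so $\operatorname{rank}B^k=\operatorname{Tr}(Q_k)$. These numbers sum to $\operatorname{Tr}(P_r)=\operatorname{rank}A$. □

The maximal cliques of a chordal graph can be arranged in a tree so that the cliques containing any given vertex form a subtree [3]. Proposition 2 thus applies to every chordal pattern.

## 4 Using the representation

We return to the sets $J_k$ of Sect. 2. Consider

$$\mathrm{Opt}=\max\{c^Tx: x\in X,\ A[x]\succeq0\}, \tag{6}$$

where $A[\cdot]:\mathbf R^N\to\mathbf S^{(v)}$ is affine. The set $X$, a norm $\|\cdot\|_X$ and a number $\kappa$ are given by one row of the following table.

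| Case | $X$ | Norm | $\kappa$ |
|---|---|---|---|
| (a) | Euclidean ball of radius $R$ about $0$, or its nonnegative part | $\ell_2$ | $1$ |
| (b) | $[-R,R]^N$ | $\ell_2$ | $\sqrt N$ |
| (c) | $\ell_1$-ball of radius $R$ about $0$, $\{x\ge0:\sum x_i\le R\}$, or $\{x\ge0:\sum x_i=R\}$ | $\ell_1$ | $\sqrt{\ln N}$ |

To keep logarithms positive we take $n\ge2$, and $N\ge2$ in case (c). As in [10], the following data are assumed known:

- a point $\bar x\in X$ with $A[\bar x]\succ0$;
- a number $\mathrm{Opt}^{\rm up}\ge\mathrm{Opt}$;
- a number $\rho$ with $\operatorname{Tr}(A[x])\le\rho$ for all feasible $x$;
- a number $\chi$ with $\|A[x]-A[0]\|\le\chi\|x\|_X$ for all $x$, where $\|\cdot\|$ is the spectral norm.

Let $I_k$ be the identity matrix on $J_k$, and put

$$\mathcal K=\sum_kI_k,\qquad \sigma=\max\{t:A[\bar x]\succeq t\mathcal K\}>0,\qquad T=\frac{\mathrm{Opt}^{\rm up}-c^T\bar x}{\sigma}.$$

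**The Mirror-Prox estimate.** We use the following general result of Nemirovski [11], in the same form as [10] does. For $s=1,2,3$, let $U_s$ be a convex compact set in a finite-dimensional normed space. Let $\omega_s$ be continuously differentiable and strongly convex with modulus 1 on $U_s$, with $\max\omega_s-\min\omega_s\le\Theta_s$. Let $\phi(u_1,u_2,y)$ be an affine function plus bilinear forms in $(u_1,y)$ and $(u_2,y)$ of norms at most $L_1$ and $L_2$. Then Mirror-Prox maximizes $\min_{y\in U_3}\phi$ over $U_1\times U_2$ to accuracy $\epsilon$ within

$$\Big\lceil O(1)\,\epsilon^{-1}\sqrt{\Theta_3}\,\big(L_1\sqrt{\Theta_1}+L_2\sqrt{\Theta_2}\big)\Big\rceil \tag{7}$$

steps, where $O(1)$ denotes an absolute constant. Each step makes $O(1)$ evaluations of $\nabla\phi$ and minimizations of $\omega_s$ plus a linear form over $U_s$.

The Euclidean and entropy setups of [11] give $\Theta=O(1)R^2\kappa^2$ for $X$. (The $\ell_1$-ball is treated as the image of a $2N$-dimensional simplex under $(x^+,x^-)\mapsto x^+-x^-$.) For block-diagonal positive semidefinite matrices of total size $d\ge2$ and trace at most $t$, with the trace norm, the matrix entropy setup gives $\Theta=O(1)t^2\ln d$. The corresponding minimization reduces to eigenvalue decompositions of the blocks.

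**Theorem 2** ([10, Theorem 3]) *Under these assumptions, for every $\epsilon>0$, a feasible point $x^\epsilon$ of* (6) *with $c^Tx^\epsilon\ge\mathrm{Opt}-\epsilon$ can be found within*

$$\Big\lceil O(1)\,\frac{T\sqrt{\ln n}}{\epsilon}\big(\chi R\kappa+\rho\sqrt{\ln n}\big)\Big\rceil \tag{8}$$

*steps. The work per step is dominated by $O(1)$ evaluations of $A[\cdot]$ and of the adjoint of its linear part, and $O(1)$ eigenvalue decompositions for each of the sizes $|J_1|,\dots,|J_m|$.*

The adjoint is left implicit in [10]. When $A[\cdot]$ is given by its coefficients, the two evaluations have the same order of cost.

*Proof* Regard tuples $Z=(Z^1,\dots,Z^m)$, with $Z^k$ symmetric and supported on $J_k$, as block-diagonal matrices of total size $\sum_k|J_k|\le n^2$. Write $|Z|_1$ for the trace norm, and let $\mathcal Y=\{Z\succeq0:\operatorname{Tr}(Z)\le1\}$. In analogy with (5), set

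$$\mathcal M_k(A,Z)=Z^k+\mathcal R_k\Big(A-\sum_sZ^s\Big),$$

so that $\sum_k\mathcal M_k(A,Z)=A$ by (3). We maximize over $X\times\rho\mathcal Y$ the function

$$\min_{Y\in\mathcal Y}\Big[c^Tx+T\sum_k\operatorname{Tr}\big(Y^k\mathcal M_k(A[x],Z)\big)\Big]=c^Tx-T\lambda(x,Z). \tag{9}$$

Here $\lambda(x,Z)$ is the least $\lambda\ge0$ with $\mathcal M_k(A[x],Z)\succeq-\lambda I_k$ for all $k$.

By (2), for $M\in\mathbf S^{(v)}$ the matrix $\mathcal R_k(M)$ is the difference of two leading principal submatrices of $M$. Hence $\|\mathcal R_k(M)\|\le2\|M\|$, and

$$\|\mathcal M_k(A,Z)\|\le2\|A\|+3|Z|_1.$$

So (7) applies with $L_1=2T\chi$ and $L_2=3T$. It yields an $\epsilon$-maximizer $(x,Z)$ of (9) within (8) steps of the stated cost.

Let $x_*$ be optimal for (6). Proposition 1 splits $A[x_*]$ into a tuple $Z_*\in\rho\mathcal Y$, and $\mathcal M_k(A[x_*],Z_*)=Z_*^k\succeq0$. The maximum of (9) is therefore at least $\mathrm{Opt}$. With $\lambda=\lambda(x,Z)$, we obtain

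$$c^Tx\ge\mathrm{Opt}-\epsilon+T\lambda,\qquad A[x]=\sum_k\mathcal M_k(A[x],Z)\succeq-\lambda\mathcal K.$$

The point $x^\epsilon=(\sigma x+\lambda\bar x)/(\sigma+\lambda)$ lies in $X$. It is feasible because $A[\bar x]\succeq\sigma\mathcal K$. Moreover,

$$(\sigma+\lambda)c^Tx^\epsilon\ge\sigma(\mathrm{Opt}-\epsilon)+\lambda(\sigma T+c^T\bar x)=\sigma(\mathrm{Opt}-\epsilon)+\lambda\,\mathrm{Opt}^{\rm up}\ge(\sigma+\lambda)(\mathrm{Opt}-\epsilon).\qquad\square$$

*Remark 3* The penalty, the norm bound for borders and the final averaging with $\bar x$ are ideas of [10]. The change here is to use whole blocks $Z^k$ as auxiliary variables. The complexity bound then follows directly from Proposition 1 and the partition into borders, with no entrywise analysis of the LMIs.
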